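# Peaked Rasch Tests Maximize Information at Every Length Exactly When Symmetric Logit-Beta Abilities Are No Wider than Logistic

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rank-Rasch algorithm orders test items by the distance of their difficulty from the mean ability. It scores items one at a time, and we ask whether the test it assembles is informative as a whole. We consider non-adaptive tests with known difficulties, and abilities distributed as the logit of a Beta(α, α) variable. We prove that the peaked test, which has every item at the mean, maximizes the exact mutual information between ability and responses at every test length if and only if α ≥ 1. The boundary case is the standard logistic distribution. We then measure each test by how far its information falls short of the peaked test. The shortfall of Rank-Rasch is within a constant factor of that of the best selection, uniformly over item banks and test lengths, if and only if α > 1.**

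## I. Introduction

An instructor who ranks the items of a bank usually intends to give the top $q$ of them as a test. Vats, Lan, Studer and Baraniuk [1] analyzed Rank-Rasch, which puts first the items whose difficulties are closest to the mean ability. They showed that in a large class it agrees, with high probability, with the ranking by the response entropy of single items.

That criterion ignores redundancy. Given enough items at the mean, Rank-Rasch selects nothing else, although an easier or a harder item might reveal more than the hundredth item of the same difficulty. We therefore ask when this *peaked* test carries the most information about ability at every length, and how much Rank-Rasch loses on a bank that cannot supply it.

The choice between peaked and spread difficulties is old, and was first studied through reliability and validity coefficients [2], [3]. The closest rigorous results concern Bayesian D-optimality, which maximizes the expected logarithm of the Fisher information. Chaloner [4] and Dette and Neugebauer [5] gave conditions under which a one-point design is optimal for that criterion. Graßhoff, Holling and Schwabe [6] treated the Rasch model with uniform, normal and logistic weights.

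The D-criterion is a long-test approximation to Lindley's expected information [7]. The exact quantity is usually optimized numerically [8], or greedily with a $1-1/e$ guarantee [9]. Sigfrid, Fackle-Fornius and Miller [10] recently showed, by example and on data, that ranking items one at a time can give a suboptimal questionnaire. We know of no earlier result that identifies the exact information-maximizing Rasch test at every length for a population with unbounded abilities.

We solve this problem for the symmetric conjugate family of ability distributions with parameter $\alpha\ge1$, and show that the answer changes for $\alpha<1$. We also determine the members of this family for which Rank-Rasch has a constant-factor guarantee on all banks.

Section II sets up the model, and Section III defines the shortfall of a test. Section IV states the results, Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

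## II. The Rasch Model

Write $\sigma(a)=1/(1+e^{-a})$, $\bar t=1-t$ and $w(t)=t\bar t$. Logarithms are natural. We use $h_2$ for binary entropy, $h$ for differential entropy, $B$ for the beta function and $\Psi$ for the digamma function.

A test of length $q$ is a vector of difficulties $\boldsymbol\mu\in\mathbb R^q$. Given the ability $A$ of a student, the responses $\mathbf Y=(Y_1,\dots,Y_q)$ are independent, with
$$\mathbb P(Y_i=1\mid A)=\sigma(A-\mu_i).$$
The *information* of the test is the mutual information
$$I(\boldsymbol\mu)=I(A;\mathbf Y)=h(A)-h(A\mid\mathbf Y).$$
For $N$ independent students the information is $NI(\boldsymbol\mu)$, so it suffices to consider one student.

## III. Ranking Items and the Peaked Test

We make two assumptions.

(A1) The difficulties are known, and the test is chosen before any response is seen.

(A2) For some $\alpha>0$, the variable $P=\sigma(A)$ has the Beta$(\alpha,\alpha)$ distribution. Equivalently, $A$ has density
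$$f(a)=\frac{e^{\alpha a}}{B(\alpha,\alpha)(1+e^a)^{2\alpha}}.$$

These densities are symmetric and unimodal, so they all satisfy the assumptions of [1]. The variance of $A$ is $2\Psi'(\alpha)$, which decreases in $\alpha$. The value $\alpha=1$ gives the standard logistic distribution, and $\alpha=5/2$ gives a variance of about $0.98$.

Given a finite bank with at least $q$ items, Rank-Rasch selects $q$ items with the smallest values of $|\mu_i|$. We denote this test by $\boldsymbol\mu^{R}$. The *peaked test* is $\mathbf 0_q=(0,\dots,0)$, and the *shortfall* of a test of length $q$ is
$$\Delta(\boldsymbol\mu)=I(\mathbf 0_q)-I(\boldsymbol\mu).$$
Our bounds use the function
$$D(\mu)=\mathbb E\big[(\sigma(A-\mu)-\sigma(A))^2\big].$$
It is even and increasing in $|\mu|$, and $D(\mu)/\mu^2\to\mathbb E[w(P)^2]$ as $\mu\to0$.

## IV. Optimality Results

### A. The Peaked Test

**Theorem 1.** *Assume (A1)–(A2) with $\alpha\ge1$. For every $q\ge1$, the peaked test is the unique maximizer of $I$ on $\mathbb R^q$. Moreover, every $\boldsymbol\mu\in\mathbb R^q$ satisfies*
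$$\frac{3(\alpha-1)}{2\alpha(q+2\alpha)}\sum_{i=1}^qD(\mu_i)\;\le\;\Delta(\boldsymbol\mu)\;\le\;\frac{4\alpha}{q}\sum_{i=1}^q(\cosh\mu_i-1).\tag{1}$$

**Theorem 2.** *Assume (A1)–(A2) with $\alpha<1$. For all sufficiently large $q$, the peaked test is not even a local maximizer of $I$.*

The proof of Theorem 1 starts from a lower bound on the posterior entropy that is exact for the peaked test. An integral formula for the gamma function turns this bound into a functional of the item response curves. Spreading the difficulties then has two competing effects: it keeps extreme students away from the ends of the score range, and it flattens the expected score curve. An integration by parts shows that the first effect recovers at most a fraction $1/\alpha$ of the cost of the second.

### B. Rank-Rasch on Arbitrary Banks

Rank-Rasch minimizes both bounds in (1) over any bank. This is the starting point for the following characterization.

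**Theorem 3.** *Assume (A1)–(A2). If $\alpha>1$, there is a constant $C_\alpha\ge1$ such that*
$$\Delta(\boldsymbol\mu^R)\le C_\alpha\,\Delta(\boldsymbol\mu)$$
*for every finite bank, every length $q$, and every test $\boldsymbol\mu$ made of $q$ items of that bank. If $\alpha\le1$, no such constant exists.*

**Remark 1.** The joint entropy of the responses is
$$H(\mathbf Y)=I(\boldsymbol\mu)+\sum_i\mathbb E\,h_2(\sigma(A-\mu_i)).$$
Each term of the sum is largest at $\mu_i=0$ by [1, Lemma 1]. Theorem 1 handles the remaining term. Hence for $\alpha\ge1$ the peaked test also uniquely maximizes $H(\mathbf Y)$.

**Remark 2.** The value $\alpha=1$ is the one that the D-criterion predicts. Among approximate designs, the one-point design at $0$ is Bayesian D-optimal exactly when $\mathbb E[\sigma'(A-\mu)/\sigma'(A)]\le1$ for all $\mu$; see [4]–[6]. Under (A2), this expectation is proportional to the convolution of $\sigma'$ with $(\sigma')^{\alpha-1}$, which is maximal at $0$ exactly when $\alpha\ge1$. At $\alpha=1$ the condition holds with equality for every $\mu$, so it leaves no margin for approximation error. Theorem 1 shows that the prediction is nevertheless exact at every length.

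## V. Examples

### A. Logistic Abilities

For $\alpha=1$, the total score on the peaked test is uniform on $\{0,\dots,q\}$, and $\mathbb E\,h_2(P)=1/2$. Theorem 1 therefore gives the attained bound
$$I(\boldsymbol\mu)\le\log(q+1)-\frac q2+\frac1{q+1}\sum_{k=0}^q\log\binom qk .$$
For $q=1,2,3$, the right side is about $0.193$, $0.330$ and $0.436$ nats.

### B. Two Items

Put $q=2$ in (12) and (13) of the Appendix. The coefficient of $\delta^2$ in $I(\delta,-\delta)-I(0,0)$ then has the sign of
$$\log\Big(1+\frac1\alpha\Big)-\frac1{\alpha+1}-\frac1{\alpha+2}.$$
At $\alpha=1/2$ this equals $\log3-16/15>0$. For that population, the peaked test is already suboptimal with two items.

## VI. Conclusion

For symmetric logit-beta abilities, the test at which Rank-Rasch aims is the most informative one at every length exactly when the population is no wider than the logistic distribution. For strictly narrower populations in this family, sorting achieves the least possible shortfall up to a constant factor on every bank. The proof uses conjugacy and does not cover normal abilities. We leave open whether the D-criterion predicts the exact threshold in that case too.

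## Appendix

Put $n=q+2\alpha$. We treat the prior as an extra item with difficulty $\mu_0=0$ and weight $\omega_0=2\alpha$, and set $\omega_i=1$ for $i\ge1$. Sums and products involving $\omega_i$ run over $0\le i\le q$. Define
$$p_i(a)=\sigma(a-\mu_i),\qquad \psi(a)=\sum\omega_i\log(1+e^{a-\mu_i}),$$
$$x=\frac{\psi'}n=\frac1n\sum\omega_ip_i,\qquad v=\frac1n\sum\omega_i(p_i-x)^2 .$$
Inside expectations, these functions are evaluated at $A$. Since $p_i'=w(p_i)$,
$$x'=\frac1n\sum\omega_iw(p_i)=w(x)-v.\tag{2}$$

Let $S=\sum_iY_i$ and $J=S+\alpha$. The posterior density of $A$ is $\pi_J$, where $\pi_j(a)\propto e^{ja-\psi(a)}$. For the peaked test, $x=P$, $v=0$, and $\pi_j$ equals
$$\beta_j(a)=\frac{e^{ja}}{B(j,n-j)(1+e^a)^n}.$$

### A. Theorem 1: Lower Bound and Uniqueness

*Step 1: An entropy bound that is exact for the peaked test.* We use the transport argument for logarithmic Sobolev inequalities [11], [12].

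Let $T$ be the increasing map that carries $\pi_j$ to $\beta_j$, so that $\pi_j=\beta_j(T)T'$. The two densities have exponential tails with the same rates. Hence $T'\to1$ at $\pm\infty$, and integration by parts gives $\mathbb E_{\pi_j}T'=\mathbb E_{\pi_j}[T\,(nx-j)]$. Using $\log T'\le T'-1$, we get
$$\begin{aligned}h(\pi_j)&=-\mathbb E_{\pi_j}\log\beta_j(T)-\mathbb E_{\pi_j}\log T'\\&\ge1+\log B(j,n-j)+n\,\mathbb E_{\pi_j}[\log(1+e^T)-xT].\end{aligned}$$
The minimum of $\log(1+e^t)-xt$ over $t$ is $h_2(x)$. Therefore
$$h(A\mid\mathbf Y)\ge1+\mathbb E\log B(J,n-J)+n\,\mathbb E\,h_2(x).\tag{3}$$
For the peaked test, $T$ is the identity and equality holds.

*Step 2: Eliminating the score.* Malmstén's formula states that, for $z>0$,
$$\log\Gamma(z)=\int_0^\infty\Big[(z-1)e^{-\tau}+\frac{e^{-z\tau}-e^{-\tau}}{1-e^{-\tau}}\Big]\frac{d\tau}\tau .$$
Substitute $s=e^\tau-1$ and write $dm=ds/(s\log(1+s))$. For a constant $b_n$ that depends only on $n$,
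$$\log B(j,n-j)=b_n+\int_0^\infty\big[(1+s)^{-j}+(1+s)^{j-n}-2(1+s/2)^{-n}\big]dm .$$
We have $\prod(1+sp_i)^{-\omega_i}=e^{\psi(a)-\psi(a+\tau)}$. Shifting the variable of integration shows that this product has mean $(1+s)^{-j}$ under $\pi_j$. Shifting in the other direction shows that $\prod(1+s\bar p_i)^{-\omega_i}$ has mean $(1+s)^{j-n}$.

Define
$$\Xi(\mathbf p)=\int_0^\infty\Big[\prod(1+sp_i)^{-\omega_i}+\prod(1+s\bar p_i)^{-\omega_i}-2(1+s/2)^{-n}\Big]dm .$$
By Jensen's inequality the two products are at least $(1+sx)^{-n}$ and $(1+s\bar x)^{-n}$, so by convexity the integrand is nonnegative. Tonelli's theorem gives $\mathbb E\log B(J,n-J)=b_n+\mathbb E\,\Xi(\mathbf p)$.

Put $\Lambda(x)=nh_2(x)+\Xi(x\mathbf 1)$, where $x\mathbf 1=(x,\dots,x)$. Subtracting from (3) its equality case yields
$$\Delta(\boldsymbol\mu)\ge\mathbb E\big[\Lambda(x)-\Lambda(P)\big]+\mathbb E\big[\Xi(\mathbf p)-\Xi(x\mathbf 1)\big].\tag{4}$$

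*Step 3: The function $\Lambda$.* We use the Stieltjes representation [13], valid for $s>0$:
$$\eta(s):=\frac1{\log(1+s)}-\frac1s=\int_1^\infty\frac{d\nu(u)}{u+s},\qquad d\nu=\frac{du}{\pi^2+\log^2(u-1)} .$$
In particular, $\eta$ is decreasing and convex, with $\eta(0+)=1/2$. Frullani's integral gives
$$h_2'(x)=\log(\bar x/x)=\int_0^\infty\big[(1+sx)^{-n-1}-(1+s\bar x)^{-n-1}\big]\frac{ds}s .$$
Differentiating $\Xi(x\mathbf 1)$ under the integral, we obtain
$$\Lambda'(x)=-n\int_0^\infty\eta(s)\big[(1+sx)^{-n-1}-(1+s\bar x)^{-n-1}\big]ds.\tag{5}$$

For $r>0$ and $0<z\le1/4$, let
$$k_r(z)=\int_1^\infty\frac{u\,d\nu(u)}{u^2z+ur+r^2},\qquad c(z)=n\int_0^\infty\frac{k_r(z)}{(1+r)^{n+1}}\,dr .$$
Since $(ux+r)(u\bar x+r)=u^2w(x)+ur+r^2$,
$$\frac{\eta(r/x)}x-\frac{\eta(r/\bar x)}{\bar x}=(1-2x)\,k_r(w(x)).\tag{6}$$
Substituting $r=sx$ and $r=s\bar x$ in the two terms of (5) gives
$$\Lambda'(x)=-(1-2x)\,c(w(x)).\tag{7}$$

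The definition of $k_r$ shows that $c(z)$ is decreasing, that $zc(z)$ is increasing, and that $zc(z)\le\eta(0+)=1/2$. Differentiating (5) and (7) at $x=1/2$ gives
$$c(1/4)=n(n+1)\int_0^\infty\eta(s)\,s(1+s/2)^{-n-2}ds .$$
The weight multiplying $\eta$ has total mass $4$ and, once normalized, mean $4/(n-1)\le2$. Jensen's inequality therefore gives $c\ge c(1/4)\ge4\eta(2)>3/2$.

*Step 4: The cost of spreading the items.* From $e^t\ge1+t$,
$$\prod(1+sp_i)^{-\omega_i}-(1+sx)^{-n}\ge(1+sx)^{-n}\sum\omega_i\log\frac{1+sx}{1+sp_i}\ge0 .$$
The same holds with $\bar p_i$ and $\bar x$. Integrate these two inequalities against $dm$, substituting $r=sx$ in the first and $r=s\bar x$ in the second. This gives
$$\Xi(\mathbf p)-\Xi(x\mathbf 1)\ge\int_0^\infty\sum\omega_i\big[\chi(x)-\chi(p_i)\big]\frac{dr}{r(1+r)^n},$$
where, for fixed $r$ and $x$,
$$\chi(t)=\frac{\log(1+rt/x)}{\log(1+r/x)}+\frac{\log(1+r\bar t/\bar x)}{\log(1+r/\bar x)} .$$
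By Lemma 1 below and (2), the sum under the integral is at least $\frac r{1+r}k_r(w(x))\,nv$. Hence
$$\Xi(\mathbf p)-\Xi(x\mathbf 1)\ge c(w(x))\,v.\tag{8}$$

*Step 5: The benefit of spreading the items.* Define
$$R(x)=\int_0^1t^\alpha c(t\,w(x))\,dt,\qquad K(x)=\int_{1/2}^xR(t)\,dt .$$
Step 3 gives $c(z)\le c(tz)\le c(z)/t$ for $0<t\le1$. Therefore
$$\frac{c(w(x))}{\alpha+1}\le R(x)\le\frac{c(w(x))}\alpha.\tag{9}$$
Also $w^{\alpha+1}R=\int_0^wz^\alpha c(z)\,dz$. Differentiating in $x$ and using (7), we find
$$(wR)'+\alpha(1-2x)R=-\Lambda' .$$
It follows that the function
$$F(x,p)=\Lambda(x)+w(x)R(x)-\alpha(2p-1)K(x)$$
satisfies $\partial_xF=2\alpha(x-p)R(x)$. By (9) and $c>3/2$,
$$F(x,p)-F(p,p)\ge\frac{3\alpha}{2(\alpha+1)}(x-p)^2 .$$

Now $f'=-\alpha(2\sigma-1)f$, so integration by parts gives
$$\mathbb E[R(x)x']=\alpha\,\mathbb E[(2P-1)K(x)].$$
To justify this, note that $|\Lambda'|$ and $R$ are at most $1/(2w)$, and that $|\operatorname{logit}x(a)-a|\le\max_i|\mu_i|$. Thus $\Lambda(x(a))$ and $K(x(a))$ grow at most linearly in $|a|$. The boundary terms vanish and the expectations are finite.

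By (2) we obtain $\mathbb E[\Lambda(x)+R(x)v]=\mathbb EF(x,P)$. For the peaked test this reads $\mathbb E\Lambda(P)=\mathbb EF(P,P)$. Combining these identities with (4), (8) and (9) gives
$$\begin{aligned}\Delta(\boldsymbol\mu)&\ge\mathbb E\big[(c(w(x))-R(x))\,v\big]+\mathbb E\big[F(x,P)-F(P,P)\big]\\&\ge\frac32\Big[\frac{\alpha-1}\alpha\,\mathbb Ev+\frac\alpha{\alpha+1}\,\mathbb E(x-P)^2\Big].\end{aligned}\tag{10}$$
The lower bound in (1) follows, because $\frac\alpha{\alpha+1}\ge\frac{\alpha-1}\alpha$ and $v+(x-P)^2=\frac1n\sum_{i=1}^q(p_i-P)^2$.

If $\Delta(\boldsymbol\mu)=0$, then (10) forces $\sum_{i=1}^q\sigma(a-\mu_i)=q\sigma(a)$ for all $a$. Letting $a\to-\infty$ and $a\to\infty$ gives $\sum_{i=1}^q e^{-\mu_i}=\sum_{i=1}^q e^{\mu_i}=q$. Thus $\sum_{i=1}^q\cosh\mu_i=q$, and $\boldsymbol\mu=\mathbf 0_q$. □

**Lemma 1.** *For $r>0$, $x\in(0,1)$ and $t\in[0,1]$,*
$$\chi(x)-\chi(t)\ge\frac r{1+r}\,k_r(w(x))\,\big[w(x)-w(t)\big].$$

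*Proof.* By symmetry and continuity we may assume $x<1/2$. Put
$$\zeta=1-2t,\qquad\kappa_1=\frac r{2x+r},\qquad\kappa_2=\frac r{2\bar x+r},\qquad\gamma_l=\frac{\kappa_l}{\operatorname{artanh}\kappa_l}.$$
Then $0<\kappa_2<\kappa_1<1$ and $\gamma_1<\gamma_2$. Up to an additive constant,
$$\chi(t)=\frac{\log(1-\kappa_1\zeta)}{2\operatorname{artanh}\kappa_1}+\frac{\log(1+\kappa_2\zeta)}{2\operatorname{artanh}\kappa_2}.$$
For $t<1/2$, that is, for $0<\zeta\le1$,
$$\frac{\chi'(t)}{w'(t)}=\frac{\gamma_1-\gamma_2}\zeta+\frac{\gamma_1\kappa_1}{1-\kappa_1\zeta}+\frac{\gamma_2\kappa_2}{1+\kappa_2\zeta}.$$
The derivative of the right side in $\zeta$ is
$$\frac{\gamma_2-\gamma_1}{\zeta^2}+\frac{\gamma_1\kappa_1^2}{(1-\kappa_1\zeta)^2}-\frac{\gamma_2\kappa_2^2}{(1+\kappa_2\zeta)^2}\ge(\gamma_2-\gamma_1)(1-\kappa_2^2)>0 .$$
Since $w=(1-\zeta^2)/4$ decreases in $\zeta$, the function $\chi$ is a concave function of $w$ for $t\in[0,1/2]$. By (6), its slope at $t=x$ is $\frac r{1+r}k_r(w(x))$. The tangent line inequality proves the claim for $t\le1/2$.

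It remains to show that $\chi(1-t)\le\chi(t)$ for $t\le1/2$. We have
$$\chi(t)-\chi(1-t)=\frac{\operatorname{artanh}(\kappa_2\zeta)}{\operatorname{artanh}\kappa_2}-\frac{\operatorname{artanh}(\kappa_1\zeta)}{\operatorname{artanh}\kappa_1}.$$
Each fraction is a distribution function on $[0,1]$, with density proportional to $1/(1-\kappa_l^2\zeta^2)$. The ratio of the density for $\kappa_1$ to that for $\kappa_2$ is increasing. The distribution for $\kappa_1$ is therefore stochastically larger, and the difference is nonnegative. □

### B. Theorem 1: Upper Bound

Let $y=\frac1q\sum_{i=1}^qp_i$ and $b=\operatorname{logit}y$. Put $M_\pm=\frac1q\sum_{i=1}^qe^{\pm\mu_i}$ and $M=(M_++M_-)/2$. We must show that $\Delta(\boldsymbol\mu)\le4\alpha(M-1)$.

Concavity of $t/(1+t)$ gives $e^{b-a}\le M_-$ and $e^{a-b}\le M_+$, so $\cosh(b-a)\le M$. Next,
$$p_i=\sqrt{w(p_i)}\,e^{(a-\mu_i)/2},\qquad\bar p_i=\sqrt{w(p_i)}\,e^{(\mu_i-a)/2}.$$
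The Cauchy–Schwarz inequality gives $w(y)\le y'\sqrt{M_+M_-}\le My'$, and concavity of $w$ gives $y'\le w(y)$. Since $b'=y'/w(y)$, we conclude that
$$\tfrac12(b-a)^2\le M-1,\qquad0\le1-b'\le-\log b'\le M-1.\tag{11}$$

Let $L(k)=\log B(k+\alpha,q-k+\alpha)$, which is convex, and let $\mathcal L(y)=\mathbb EL(\mathrm{Bin}(q,y))$. Among sums of $q$ independent Bernoulli variables with a given mean, the binomial maximizes the mean of any convex function [14]. Hence $\mathbb E[L(S)\mid A]\le\mathcal L(y)$.

Gibbs' inequality, applied with the density $\beta_J(b(a))b'(a)$, now gives
$$h(A\mid\mathbf Y)\le\mathbb E\,\Theta(b(A))+M-1,$$
where, with $y=\sigma(b)$,
$$\Theta(b)=\mathcal L(y)+qh_2(y)-\alpha\log w(y).$$
For the peaked test, $h(A\mid\mathbf Y)=\mathbb E\,\Theta(A)$.

We claim that the even function $\Theta$ satisfies $|\Theta'|\le\alpha$ and $\Theta''\le\alpha$. Put $G=\mathcal L'+qh_2'$. For $0<k<q$ and $\alpha\ge1$,
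$$L(k+1)-2L(k)+L(k-1)\le\frac1k+\frac1{q-k}.$$
The quantity $w\mathcal L''$ is the $\mathrm{Bin}(q,y)$ mean of $k(q-k)$ times this second difference, with the terms $k=0,q$ omitted. So $w\mathcal L''\le q$, which means $G'\le0$. Since $G(1/2)=0$, we have $G\ge0$ for $y\le1/2$.

For $V\sim\mathrm{Bin}(q-1,y)$,
$$\mathcal L'(y)=q\,\mathbb E\log\frac{V+\alpha}{q-1-V+\alpha}\le q\log\frac{qy+\alpha}{q\bar y},$$
by Jensen's inequality and $\mathbb E[1/(q-V)]\le1/(q\bar y)$. Thus $G\le\alpha/y$. For $y\le1/2$ it follows that
$$\Theta'=wG-\alpha(1-2y)\in[-\alpha,\alpha],\qquad\Theta''\le(1-2y)wG+2\alpha w\le\alpha\bar y .$$
This proves the claim.

Write $d(a)=b(a)-a$. Taylor's theorem and $\mathbb E\,\Theta'(A)=0$ give
$$\Delta(\boldsymbol\mu)\le\mathbb E\big[\Theta'(A)(d(A)-d(0))\big]+\frac\alpha2\,\mathbb E\,d(A)^2+M-1 .$$
By (11), the right side is at most $(\alpha\,\mathbb E|A|+\alpha+1)(M-1)$. Finally, $\mathbb E|A|\le\sqrt{2\Psi'(1)}<2$. □

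### C. Proof of Theorem 2

In this subsection $\alpha>0$ is arbitrary and $q\ge2$. Fix $\mathbf e\in\mathbb R^q$ with $\sum e_i=0$, and take $\boldsymbol\mu=\delta\mathbf e$. The density of $(A,S)$ at $(a,k)$, divided by its value for the peaked test, is
$$\binom qk^{-1}\sum_{|U|=k}e^{-\delta\sum_{i\in U}e_i}\;\prod_{i=1}^q\frac{1+e^a}{1+e^{a-\delta e_i}} .$$
For a uniformly random $k$-subset $U$, the sum $\sum_{i\in U}e_i$ has mean $0$ and variance $\|\mathbf e\|^2k(q-k)/(q(q-1))$. So, uniformly in $a$, the ratio equals
$$1+\tfrac12\delta^2\|\mathbf e\|^2\,\varphi(a,k)+O(\delta^3),\qquad\varphi(a,k)=\frac{k(q-k)}{q(q-1)}-w(\sigma(a)).$$
In particular, the relative entropy of $\pi_j$ with respect to $\beta_j$ is $O(\delta^4)$. Thus $h(A\mid\mathbf Y)=-\mathbb E\log\beta_J(A)+O(\delta^4)$, and
$$I(\delta\mathbf e)-I(\mathbf 0_q)=\tfrac12\delta^2\|\mathbf e\|^2\lambda_q+O(\delta^3),\tag{12}$$
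where $\lambda_q=\mathbb E[\varphi(A,S)\log\beta_J(A)]$ is computed under the peaked test.

Given $P$, let $W\sim\mathrm{Bin}(q-2,P)$, and put $j=W+1+\alpha$ and $l=n-j$. For any function $g$,
$$\mathbb E[S(q-S)g(S)\mid P]=q(q-1)\,w(P)\,\mathbb E[g(W+1)\mid P].$$
Also, $S$ is distributed as $W$ plus two further responses. Hence
$$\lambda_q=\mathbb E\Big[w(P)\Big(P^2\log\frac{\beta_j(A)}{\beta_{j+1}(A)}+\bar P^2\log\frac{\beta_j(A)}{\beta_{j-1}(A)}\Big)\Big].$$
The two terms have equal means by symmetry, and the second logarithm equals $A+\log(l/(j-1))$.

Let $\tilde{\mathbb E}$ denote expectation after reweighting by $w(P)$ and normalizing. Under it, $P\sim\mathrm{Beta}(\alpha+1,\alpha+1)$, and $P\sim\mathrm{Beta}(j,l)$ given $W$. Therefore
$$\lambda_q=2\,\mathbb E[w(P)]\;\tilde{\mathbb E}\Big[\frac{l(l+1)}{n(n+1)}\Big(\Psi(j)-\Psi(l+2)+\log\frac l{j-1}\Big)\Big].\tag{13}$$
The standard bounds $\log(z-\frac12)\le\Psi(z)\le\log z-\frac1{2z}$ give
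$$\Psi(j)-\log(j-1)\ge\frac1{2j},\qquad\Psi(l+2)-\log l\le\frac3{2l}.$$
It follows that
$$n\lambda_q\ge\mathbb E[w(P)]\;\tilde{\mathbb E}\Big[\frac{l(l+1)}{n+1}\Big(\frac1j-\frac3l\Big)\Big].$$
The integrand is at least $-3$. Realize $W$ as the partial sums of one infinite response sequence, so that $j/n\to P$ almost surely. Fatou's lemma gives
$$\liminf_{q\to\infty}n\lambda_q\ge\mathbb E[w(P)]\;\tilde{\mathbb E}\Big[\frac{\bar P^2}P-3\bar P\Big]=\mathbb E[w(P)]\Big(\frac1\alpha-1\Big).\tag{14}$$
For $\alpha<1$ the right side is positive, and (12) proves the theorem. □

### D. Proof of Theorem 3

*The case $\alpha>1$.* Put $\varepsilon(\boldsymbol\mu)=\frac1q\sum_{i=1}^q\min(\mu_i^2,1)$. By (1) and the properties of $D$, there is $c_\alpha>0$ such that
$$\Delta(\boldsymbol\mu)\ge c_\alpha\,\varepsilon(\boldsymbol\mu)\ge c_\alpha\,\varepsilon(\boldsymbol\mu^R).\tag{15}$$

Suppose first that $\varepsilon(\boldsymbol\mu^R)\le1/2$. Then the number $q'$ of items of $\boldsymbol\mu^R$ in $[-1,1]$ is at least $q/2$. Bounding relative entropy by the chi-square divergence gives, for the peaked test of length $k$,
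$$I(\mathbf 0_{k+1})-I(\mathbf 0_k)\le\mathbb E\,\frac{\operatorname{Var}(P\mid\mathbf Y)}{w(\mathbb E[P\mid\mathbf Y])}=\frac1{k+2\alpha+1}.$$
Discarding items cannot increase information. Applying the upper bound in (1) to the $q'$ items in $[-1,1]$, we get
$$\Delta(\boldsymbol\mu^R)\le\frac{q-q'}{q'}+\frac{4\alpha}{q'}\sum_{|\mu_i^R|\le1}(\mu_i^R)^2\le8\alpha\,\varepsilon(\boldsymbol\mu^R).$$
Together with (15), this gives the claim.

Suppose next that $\varepsilon(\boldsymbol\mu^R)>1/2$. Then $\Delta(\boldsymbol\mu)\ge c_\alpha/2$, so it suffices to bound $\Delta(\boldsymbol\mu^R)-\Delta(\boldsymbol\mu)$ above by a constant depending only on $\alpha$.

For any test, the Fisher information of $\pi_j$ is $\operatorname{Var}_{\pi_j}\psi'=\mathbb E_{\pi_j}\psi''$. Stam's inequality [15] gives
$$h(\pi_j)\ge\tfrac12\log\big(2\pi e/\mathbb E_{\pi_j}\psi''\big).$$
The Gaussian maximum entropy bound, applied to the variable $\psi'(A)$, gives
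$$h(\pi_j)+\mathbb E_{\pi_j}\log\psi''\le\tfrac12\log\big(2\pi e\,\mathbb E_{\pi_j}\psi''\big).$$
Averaging over $J$ and using Jensen's inequality,
$$\tfrac12\log\frac{2\pi e}{\mathbb E\psi''}\le h(A\mid\mathbf Y)\le\tfrac12\log(2\pi e\,\mathbb E\psi'')-\mathbb E\log\psi'' .$$
Let $Z=\sum\omega_ie^{-|\mu_i|}$. Since $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$, we have
$$Ze^{-|a|}/4\le\psi''(a)\le Ze^{|a|}.$$
For $\alpha>1$, $\mathbb Ee^{|A|}$ is finite. Hence $|h(A\mid\mathbf Y)+\frac12\log Z|$ is bounded by a constant depending only on $\alpha$. Rank-Rasch maximizes $Z$ over the bank, which gives the required bound.

*The case $\alpha=1$.* Theorem 1 and (12) give $\lambda_q\le0$, so (14) implies $q\lambda_q\to0$. For even $q$, take a bank with $q$ items at $\delta$ and $q/2$ items at each of $\pm2\delta$. Rank-Rasch selects the items at $\delta$, and (10) gives
$$\Delta(\boldsymbol\mu^R)\ge\tfrac34(q/n)^2D(\delta)\ge\tfrac3{16}D(\delta).$$
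By (12), the other $q$ items have shortfall $2q|\lambda_q|\delta^2+O(\delta^3)$. If a constant $C_1$ existed, letting $\delta\to0$ would give $\frac3{16}\mathbb E[w(P)^2]\le2C_1q|\lambda_q|$ for all even $q$. This is a contradiction.

*The case $\alpha<1$.* Theorem 2 provides a test $\boldsymbol\mu$, of some length $q$, with $\Delta(\boldsymbol\mu)<0$. On the bank formed by its items and $q$ items at $0$, we have $\Delta(\boldsymbol\mu^R)=0>C\Delta(\boldsymbol\mu)$ for every $C\ge1$. □
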